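# How Much Strong $r$-Robustness Does Reconfiguration Gain? The Capacity of a Corridor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by narrow corridors, Lee and Panagou proposed a Control Barrier Function (CBF) that keeps a multi-robot network strongly $r$-robust without fixing its topology. We determine how large $r$ can be under any controller. Robots have communication range $R$, stay a distance $\Delta$ apart, communicate through walls, and start in a formation chosen by the designer. The number of leaders is bounded, while the number of followers and the corridor length are arbitrary. In a straight corridor, reconfigurable networks that stay connected achieve exactly the same $r$ as rigid formations. In the plane we compute this value, and the value for networks that may split, up to an additive $O(R/\Delta)$. As $\Delta\to0$, splitting gains a factor below $9/4$, which tends to $2$ in narrow corridors. Any gain requires at least $3r$ leaders. We also construct an environment where networks that may split beat every fixed topology by a factor $(\pi/\sqrt3)R/\Delta+O(1)$. This is the largest gain possible when a free straight line joins the two rooms.

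## I. Introduction

In resilient leader-follower consensus, followers must learn a value held by leaders although some agents lie. The W-MSR algorithm [2] achieves this against $F$-local attacks when the communication graph is strongly $(2F+1)$-robust [3], [4]. The robustness that a moving team can maintain therefore determines how many attackers it is certified to tolerate.

Lee and Panagou [1] built a CBF that maintains strong $r$-robustness while links appear and disappear. They argue that a predetermined topology may not fit through a narrow corridor, and their simulations show faster passage than with random fixed topologies. This leaves two questions. What is the largest $r$ that a corridor allows? How much of it is due to reconfiguration?

Earlier work in robotics gives sufficient conditions for the leaderless notion of $r$-robustness. Communication ranges that suffice for lattice formations are derived in [5], and [6] studies when narrow gaps conflict with a condition on algebraic connectivity. In the open plane, a large seed of bootstrap percolation keeps growing when the threshold is below half a neighborhood. This is known for threshold growth [7] and for random geometric graphs [8]. That argument does not settle a corridor, where a robot at a wall sees at most a quarter of a disc behind a flat front. To our knowledge, no matching bounds were known for corridors.

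*Contributions:* We consider arbitrarily large teams with boundedly many leaders and a free choice of initial formation. Let $\rho=2/(\sqrt3\Delta^2)$ be the planar packing density. The areas $\kappa(W)$ and $\lambda(W)$ are given explicitly in (1) and (2).

1. In arbitrarily long straight corridors of width $W$, fixed topologies and connected reconfigurable networks have the same capacity, $\rho\kappa(W)+O(R/\Delta)$. A curved activation front attains it. The robustness barrier of [1], run to full depth with suitable parameters, certifies every smaller level. The capacity formula extends asymptotically to convex cross-sections in every dimension.
2. If the network may split, the planar capacity is $\rho\lambda(W)+O(R/\Delta)$. Exceeding the connected capacity requires $3r$ leaders, and this number suffices when $40\Delta\le W\le R/50$.
3. Among planar environments containing a free straight line between the rooms, the largest gain over fixed topologies is $(\pi/\sqrt3)R/\Delta+O(1)$, when splitting is allowed.

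*Organization:* Section II fixes notation and Section III states the problem. Section IV treats fixed and connected networks, and Section V treats networks that split. Section VI evaluates the formulas, and Section VII concludes.

## II. Notation

We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$. For $c\ge0$, $[u]_c$ is the point of $[-c,c]$ nearest to $u$. The symbol $|A|$ denotes cardinality or Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm.

Throughout, $R>\Delta>0$ and $W>0$. Let $\mathbb T$ be the triangular lattice generated by $(\Delta,0)$ and $(\Delta/2,b)$, where $b=\sqrt3\Delta/2$. Its density is $\rho=1/(b\Delta)$, and its Voronoi hexagons have circumradius $a=\Delta/\sqrt3$. Note that $\rho a=2/(3\Delta)$.

Let $c_R(u)=\sqrt{(R^2-u^2)_+}$ be the half-chord of a disc of radius $R$. We define

$$\kappa(W,R)=\frac1W\int_0^W\!\!\int_0^W c_R(y-y')\,dy\,dy'=2\int_0^\infty\Big(1-\frac uW\Big)_+c_R(u)\,du,\tag{1}$$

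$$\beta(W,R)=4\int_0^{W/2}c_R(u)\,du,\qquad \lambda(W,R)=\min\Big\{\beta(W,R),\frac{\pi R^2}2\Big\}.\tag{2}$$

These functions are nondecreasing in both arguments. We omit $R$ when it is clear. The quantity $\beta$ is the largest area that a disc of radius $R$ shares with a strip of width $W$.

## III. Preliminaries and Problem Statement

### A. System Model

A *configuration* consists of $n$ positions $p_i=(x_i,y_i)$ with pairwise distances at least $\Delta$. Positions are planar except in Section IV-D. As in [1], distinct robots $i,j$ are adjacent in the communication graph $\mathcal G=(\mathcal V,\mathcal E)$ when $\|p_i-p_j\|<R$, regardless of obstacles. The robots are permanently divided into $l$ leaders $\mathcal L$ and $f$ followers $\mathcal F$.

Our impossibility results hold for all continuous motions. Our constructions are piecewise smooth, so the double integrators with unbounded inputs in [1] can follow them by stopping between pieces.

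### B. Fundamentals of Strong $r$-Robustness

**Definition 1 (strongly $r$-robust [3]).** A graph is strongly $r$-robust with respect to $\mathcal L$ if every nonempty $\mathcal S\subseteq\mathcal F$ has a member with at least $r$ neighbors outside $\mathcal S$.

We use its characterization by bootstrap percolation in the following form.

**Lemma 1 ([3]).** *A graph is strongly $r$-robust if and only if the followers can be ordered so that each has at least $r$ neighbors among the leaders and the earlier followers.*

Consequently, such a graph satisfies

$$|\mathcal E|\ge rf,\tag{3}$$

and each component that contains a follower contains at least $r$ leaders.

### C. Problem Statement

An *environment* is a closed set $\Omega$ of permitted positions that contains two *rooms*, $\{x\le-\Lambda\}$ and $\{x\ge\Lambda\}$. The *corridor* $\Omega_{W,\Lambda}$ is the union of these rooms and the strip $S_W=\{|y|\le W/2\}$.

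**Definition 2 (transit).** An $r$-transit is a continuous path of strongly $r$-robust configurations in $\Omega$ that starts with all robots in the left room and ends with all robots in the right room. It is *connected* if $\mathcal G(t)$ is always connected. It is *fixed* if one strongly $r$-robust graph $\mathcal H$, not necessarily connected, is a spanning subgraph of every $\mathcal G(t)$.

**Definition 3 (capacity).** A class of transits *sustains* level $r$ with $l$ leaders in a family of environments if every environment in the family admits $r$-transits of that class with at most $l$ leaders and arbitrarily many followers. The capacity is the largest level sustained with some finite $l$.

We write $r_{\rm fix}$, $r_{\rm con}$ and $r_{\rm free}$ for the capacities of fixed, connected and unrestricted transits. The argument $(W)$ refers to the family $\{\Omega_{W,\Lambda}:\Lambda\ge R\}$, and $(\Omega)$ to a single environment. Graphs in [1] are assumed connected, so $r_{\rm con}$ corresponds to that setting. Our goal is to compute and compare these capacities.

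We also need a static quantity. Let $r_{\rm str}(W)$ be the largest $r$ for which $S_W$ contains strongly $r$-robust configurations with boundedly many leaders and arbitrarily many followers. A single file shows that $r_{\rm str}(W)\ge1$.

### D. Packing Estimates

Both parts of the next lemma are classical; see [9].

**Lemma 2.** *(a) Every configuration has disjoint measurable cells $Q_i$ of area $1/\rho$, with $Q_i$ inside the open disc of radius $a$ about $p_i$.*

*(b) A convex subset $K$ of a disc of radius $R$ contains at least $\rho|K|-5R/\Delta$ points of any congruent copy of $\mathbb T$.*

*Proof.* (a) No point lies in three of the open discs. Otherwise two centers subtend an angle of at most $2\pi/3$ there, and are less than $\sqrt3a=\Delta$ apart. Hence the part of disc $i$ strictly nearest to $p_i$ is the disc minus disjoint caps. Each chord is at least $\Delta/2$ from $p_i$, so its central angle $\varphi$ is at most $\pi/3$. Removing the cap leaves a fraction $\sin\varphi/\varphi\ge3\sqrt3/(2\pi)$ of its sector. The remaining area is at least $3\sqrt3a^2/2=1/\rho$, and we take a subset of exactly this area.

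(b) The perimeter of $K$ is at most $2\pi R$. So the points of $K$ farther than $a$ from its boundary have area at least $|K|-2\pi Ra$. They are covered by the hexagons of lattice points in $K$. Finally, $2\pi R\rho a<5R/\Delta$. ∎

## IV. Capacity of Fixed and Connected Networks

### A. Counting Links

We first bound the number of links over all placements of the robots.

**Lemma 3.** *Every configuration in $S_W$ has $|\mathcal E|\le n(\rho\kappa(W)+8R/\Delta)$. Every planar configuration has $|\mathcal E|\le n(\rho\pi R^2/2+8R/\Delta)$.*

*Proof.* Put $R'=R+2a$, $W'=W+2a$ and $U=\bigcup_iQ_i$, so that $|U|=n/\rho$. Let $I$ be the measure of $\{(z,z')\in U^2:\|z-z'\|<R'\}$. Every link contributes two products of cells, so $I\ge2|\mathcal E|/\rho^2$.

Let $\ell(y)$ be the length of the slice of $U$ at height $y$, and let $A_s=\{y:\ell(y)>s\}$. Then

$$I\le\iint2c_{R'}(y-y')\min\{\ell(y),\ell(y')\}\,dy\,dy'=2\int_0^\infty\!\!\iint_{A_s\times A_s}c_{R'}(y-y')\,dy\,dy'\,ds.\tag{4}$$

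We bound the inner integral by a standard rearrangement. The map $y\mapsto|A_s\cap(-\infty,y]|$ does not increase distances, and it carries Lebesgue measure on $A_s$ to that on $[0,|A_s|]$. Since $c_{R'}(u)$ is nonincreasing in $|u|$ and $|A_s|\le W'$, the inner integral is at most $|A_s|\kappa(W',R')$. As $\int_0^\infty|A_s|\,ds=|U|$, we obtain $|\mathcal E|\le n\rho\kappa(W',R')$.

Changing first $W$ and then $R$ in (1) gives

$$\rho\big(\kappa(W',R')-\kappa(W,R)\big)\le\rho\Big(2aR+\frac\pi2(R'^2-R^2)\Big)\le\frac23\Big(2+2\pi+\frac{2\pi}{\sqrt3}\Big)\frac R\Delta<\frac{8R}\Delta.$$

For the second claim, use $I\le\pi R'^2|U|$ in place of (4). ∎

### B. A Balanced Activation Front

By (3), the robustness of a large team is essentially at most half its average degree. To attain this bound, an activation order must give almost the same number of earlier neighbors to robots at the wall and in the middle. We obtain such an order by delaying each lane by a suitable offset.

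The hypothesis below is of the type in Hakimi's orientation theorem [10], and the proof uses the duality between flows and potentials [11]. The front is a discrete, nonlocal analogue of a surface of prescribed mean curvature [12].

**Lemma 4.** *Let $c_{ij}=c_{ji}\ge0$ for $i,j\in[k]$, and put $\mu(A)=|A|^{-1}\sum_{i,j\in A}c_{ij}$. Suppose that $\mu(A)\le\mu:=\mu([k])$ for all nonempty $A\subseteq[k]$. Then some $\theta\in\mathbb R^k$ satisfies*

$$\sum_{j=1}^k\big(c_{ij}+[\theta_i-\theta_j]_{c_{ij}}\big)=\mu\qquad\forall i\in[k].\tag{5}$$

*Proof.* Let $d_i=\mu-\sum_jc_{ij}$ and $\operatorname{cut}(A)=\sum_{i\in A,\,j\notin A}c_{ij}$. The hypothesis gives $\sum_{i\in A}d_i\ge-\operatorname{cut}(A)$. Since $\sum_id_i=0$, taking complements gives $\sum_{i\in A}d_i\le\operatorname{cut}(A)$. Apply this to $A=\{i:\theta_i>s\}$ and integrate over $s$. For every $\theta$ we get

$$\sum_id_i\theta_i\le\sum_{i<j}c_{ij}|\theta_i-\theta_j|.$$

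Let $\Psi_c(u)=\int_0^u[v]_c\,dv$, which is at least $c|u|-c^2/2$. It follows that

$$J(\theta)=\sum_{i<j}\Psi_{c_{ij}}(\theta_i-\theta_j)-\sum_id_i\theta_i$$

is bounded below. It is continuously differentiable, and it is quadratic on each of finitely many closed polyhedra covering $\mathbb R^k$. A quadratic function bounded below on a nonempty closed polyhedron attains its infimum there [13]. Hence $J$ has a minimizer, and $\nabla J=0$ is exactly (5). ∎

A *lane* is a set $\{(x_0+jP,\,y):j\in\mathbb Z\}$, where $P>0$ is its spacing.

**Lemma 5.** *Take $k$ disjoint lanes of spacing $P$ at transverse positions $y_1,\dots,y_k$, whose union is $\Delta$-separated. Suppose that $c_{ij}=c_R(\|y_i-y_j\|)$ satisfies the hypothesis of Lemma 4, and that each row of $(c_{ij})$ has at most $K$ nonzero entries. If $r=\lceil\mu/P-K\rceil\ge1$, the lanes contain strongly $r$-robust configurations with a fixed number of leaders and arbitrarily many followers.*

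*Proof.* Take $\theta$ from Lemma 4, and give the point $(x,y_i)$ of lane $i$ the rank $x+\theta_i$. A point $(x',y_j)$ of lane $j$ is a neighbor of strictly smaller rank exactly when

$$-c_{ij}<x'-x<[\theta_i-\theta_j]_{c_{ij}}.$$

By (5), these intervals have total length $\mu$, and at most $K$ are nonempty. An open interval of length $L$ holds at least $L/P-1$ lane points. So every point has at least $r$ neighbors of smaller rank.

Ranks of neighbors differ by less than $T=R+\max_{i,j}|\theta_i-\theta_j|$. Take the points with rank in $[-T,0)$ as leaders and those with rank in $[0,X]$ as followers, where $X$ is arbitrary. Ordering by rank verifies the condition of Lemma 1. ∎

**Proposition 1.** $\rho\kappa(W)-5R/\Delta\le r_{\rm str}(W)\le\rho\kappa(W)+8R/\Delta$.

*Proof.* The upper bound follows from (3) and Lemma 3 as $f\to\infty$ with $l$ bounded.

For the lower bound, place $k=\lfloor W/b\rfloor+1$ consecutive rows of $\mathbb T$ in $S_W$. Then $P=\Delta$ and $c_{ij}=c_R((i-j)b)$. Pushing a set of $j$ rows together increases no distance, so $\mu(A)\le\mu([j])$ whenever $|A|=j$. Moreover,

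$$\mu([j])=R+2\sum_{d\ge1}(1-d/j)_+\,c_R(db)$$

is nondecreasing in $j$. The hypothesis of Lemma 4 therefore holds.

The function $(1-u/(kb))_+c_R(u)$ is nonincreasing for $u\ge0$. Comparing the sum with the integral in (1) gives $\mu\ge\kappa(kb)/b-R\ge\kappa(W)/b-R$. Each row of $(c_{ij})$ has at most $2R/b+1\le4R/\Delta$ nonzero entries. Lemma 5 now gives the claim. ∎

**Remark 1.** For $W\le R$ the front is explicit: $\theta_i=-k^{-1}\sum_jc_{ij}$. Indeed,

$$k|\theta_{i+1}-\theta_i|=|c_R(ib)-c_R((k-i)b)|\le R-c_R(W)\le W<kb.$$

Together with $\theta_j=\theta_{k+1-j}$, this gives $|\theta_i-\theta_j|\le b|i+j-k-1|\le R-|i-j|b\le c_{ij}$. No clipping occurs, and (5) follows by summation. Here $T\le2R$, so $k\lceil2R/\Delta\rceil$ leaders suffice.

### C. Connected Reconfiguration Gains Nothing

We now show that a single snapshot of a connected transit already contains a rigid formation of the same robustness.

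**Theorem 1.** *For all $R>\Delta$ and $W>0$,*

$$\rho\kappa(W)-\frac{5R}\Delta\ \le\ r_{\rm fix}(W)=r_{\rm con}(W)=r_{\rm str}(W)\ \le\ \rho\kappa(W)+\frac{8R}\Delta.$$

*This capacity is attained by translating connected rigid formations. Even unrestricted transits cannot sustain a level $r>r_{\rm str}(W)$ with fewer than $3r$ leaders.*

*Proof.* Suppose that $r\ge1$ is sustained with $l$ leaders, and that the transits are connected, or are fixed, or $l<3r$. We claim that $S_W$ contains *connected* strongly $r$-robust configurations with boundedly many leaders and arbitrarily many followers.

Fix $\Lambda$, and let $N$ bound the number of robots that fit in $S_W\cap\{|x|<\Lambda\}$. Take a transit with $f\ge l(2N+1)$. In the fixed case, at most $l$ components of $\mathcal H$ contain followers. Let $C$ be the followers of a component that has the most. In the other cases let $C=\mathcal F$. Then $|C|\ge2N+1$.

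The $(N+1)$-th smallest abscissa in $C$ varies continuously and changes sign. When it vanishes, at least $N+1$ members of $C$ have $x\le0$, and at least $N+1$ have $x\ge0$. At that instant $C$ has a member in each room and a member at $x=0$.

Two of these three followers lie in one component of $\mathcal G$. This is immediate in the connected and fixed cases. In the last case, three separate components would need $3r$ leaders. After a reflection if necessary, some path in $\mathcal G$ therefore joins $\{x\le0\}$ to $\{x\ge\Lambda\}$. It has a subpath of at least $\Lambda/R-1$ robots inside $\{0<x<\Lambda\}$.

Keep only the robots with $0<x<\Lambda$, all of which lie in $S_W$. Declare those with $x<R$ or $x>\Lambda-R$ to be leaders as well. Their number is bounded independently of $\Lambda$. Every remaining follower keeps all its neighbors, so the new configuration is strongly $r$-robust by Definition 1. So is its component containing the subpath. Letting $\Lambda\to\infty$ proves the claim.

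The claim gives $r\le r_{\rm str}(W)$ in all three cases. Conversely, translating a formation along $S_W$ is a fixed transit, so $r_{\rm fix}(W)=r_{\rm str}(W)$. Applying the claim at this level yields connected formations, and translating these gives $r_{\rm con}(W)\ge r_{\rm str}(W)$. Proposition 1 supplies the bounds. ∎

Next we compare this limit with the barrier of [1]. Let $\sigma_{s,q}(u)=(1+q)/(1+q^{-1}e^{-su})-q$, with $s>0$ and $0<q<1$. The barrier uses weights $\bar a_{ij}=\sigma_{s_A,q_A}\big((R^2-\|p_i-p_j\|^2)_+^3\big)$. It sets $\bar\pi_i(k)=1$ for leaders, and for followers it sets $\bar\pi_j(0)=0$ and

$$\bar\pi_j(k)=\sigma_{s,q}\Big(\sum_i\bar a_{ji}\bar\pi_i(k-1)-r\Big).$$

It certifies level $r$ at depth $\delta$ when every $\bar\pi_j(\delta)$ is at least a small $\epsilon>0$.

**Proposition 2.** *For every strongly $(r+1)$-robust configuration, there are sigmoid parameters with $\bar\pi_j(f)\ge1/2$ for all followers $j$. Hence, at depth $\delta=f$, the barrier certifies every level $r<r_{\rm con}(W)$ along the rigid transits of Theorem 1.*

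*Proof.* Put $q=q_A=1/(4n)$ and $\eta=1/(8(r+1))$. Choose $s_A$ so that $\bar a_{ij}\ge1-\eta$ on every link, and $s$ so that $\sigma_{s,q}(1/2)\ge1-\eta$. Order the followers by Lemma 1 with threshold $r+1$.

We show by induction that the $j$-th follower has value at least $1-\eta$ at every step $k\ge j$. Its $r+1$ supporting neighbors contribute at least $(r+1)(1-\eta)^2\ge r+3/4$ to the sum. Every other term is at least $-q$. So the argument of the sigmoid is at least $1/2$, which completes the induction. Translation changes none of these values. ∎

Thus, for connected networks in a corridor, no other barrier can raise the certified capacity by more than one.

### D. Higher Dimensions

Replace $S_W$ by $\mathbb R\times D$, where $D\subset\mathbb R^{m-1}$ is compact and convex with nonempty interior. Let $N(L)$ be the largest size of a $1$-separated subset of $[0,L]^m$, and let $\rho_m=\lim_{L\to\infty}N(L)/L^m$ be the packing density. Define

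$$\kappa(D,R)=\sup_{A\subseteq D,\ |A|>0}\ \frac1{|A|}\iint_{A\times A}c_R(\|y-y'\|)\,dy\,dy'.$$

This maximization is equivalent to a nonlocal Cheeger problem in the sense of [14].

**Theorem 2.** *For $m\ge2$ we have $r_{\rm fix}(D)=r_{\rm con}(D)$. With $D$ and $R$ fixed, $\Delta^mr_{\rm fix}(D)\to\rho_m\kappa(D,R)$ as $\Delta\to0$.*

*Proof.* Lemma 5 and the proof that $r_{\rm fix}=r_{\rm con}=r_{\rm str}$ do not use the dimension. It remains to estimate $r_{\rm str}$. Fix $L$.

For the upper bound, tile space by cubes of side $L\Delta$. Give the robots disjoint cells of volume $(L\Delta)^m/N(L)$, each inside the robot's own cube. Inequality (4) then yields $\Delta^mr_{\rm str}\le N(L)L^{-m}\kappa(D',R')$, where $D'$ and $R'$ are $D$ and $R$ enlarged by $O(L\Delta)$. By convexity, $D'$ lies in a $(1+o(1))$-dilate of $D$. Since $\kappa$ is monotone and homogeneous of degree $m$ in $(D,R)$, we have $\kappa(D',R')\to\kappa(D,R)$.

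For the lower bound, repeat an optimal packing of a cube of side $L\Delta$ with period $P=(L+1)\Delta$. This is a union of lanes of spacing $P$, whose transverse positions form $N(L)$ translates of $P\mathbb Z^{m-1}$. Let $A\subseteq D$ be a finite union of boxes. By convergence of Riemann sums, the lanes over $A$ have

$$\mu=(1+o(1))\,\frac{N(L)}{P^{m-1}|A|}\iint_{A\times A}c_R(\|y-y'\|)\,dy\,dy'.$$

Pass to a subfamily of these lanes that maximizes $\mu$. It satisfies the hypothesis of Lemma 4, with $K=O(\Delta^{1-m})$, and Lemma 5 gives $r_{\rm str}\ge\mu/P-K$. Finite unions of boxes approximate every measurable subset of $D$ in measure. Hence $\liminf\Delta^mr_{\rm str}\ge N(L)(L+1)^{-m}\kappa(D,R)$.

Letting $L\to\infty$ in both bounds finishes the proof. ∎

## V. Capacity of Networks That Split

### A. Ferrying Followers

We return to the plane. A network that may split can store followers in the rooms and move them one at a time inside a ferry of leaders. We borrow the term from message ferrying [15]. The storage formation uses the growing disc argument found in [7], [8].

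List the points of $\mathbb T$ by nondecreasing norm, and call those of norm less than $R^2/\Delta$ leaders. A *stack* is a congruent copy of an initial segment of this list that contains all the leaders.

**Lemma 6.** *Every follower in a stack has at least $\rho\pi R^2/2-7R/\Delta$ earlier neighbors.*

*Proof.* Let $z$ be a follower, and let $K=\{v:\|v\|<R,\ v\cdot z<-\Delta\|z\|/2\}$. For $v\in K$ we have $\|z+v\|^2<\|z\|^2-\Delta\|z\|+R^2\le\|z\|^2$. The set $K$ is convex and has area at least $\pi R^2/2-R\Delta$. Apply Lemma 2(b), noting that $\rho R\Delta<2R/\Delta$. ∎

**Theorem 3.** *For all $R>\Delta$ and $W>0$,*

$$\rho\lambda(W)-\frac{30R}\Delta\ \le\ r_{\rm free}(W)\ \le\ \rho\lambda(W)+\frac{8R}\Delta.$$

*If $W\le R/50$ and $r=\lceil\rho\lambda(W)-30R/\Delta\rceil\ge1$, then level $r$ is sustained with $3r$ leaders.*

*Proof. Upper bound.* Inequality (3) and Lemma 3 give $r\le\rho\pi R^2/2+8R/\Delta$. Now consider a follower crossing $x=0$. It has at least $r$ neighbors, all in $S_W$ because $\Lambda\ge R$. Their cells and its own lie in a disc of radius $R+a$ and in a strip of width $W+2a$. Thus

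$$r+1\le\rho\big(\beta(W)+4aR+2\pi aR+\pi a^2\big),$$

which gives $r\le\rho\beta(W)+8R/\Delta$.

*Construction.* Let $r=\lceil\rho\lambda(W)-30R/\Delta\rceil$, which we may assume is positive. We use one stack in each room and three further groups of leaders:

- The *left dock* is $\mathbb T\cap\{-3R\le x\le-\Delta,\ \Delta\le|y|\le R\}$, translated by $(-\Lambda,0)$.
- The *right dock* is its mirror image in the line $x=0$.
- The *ferry* is $\mathbb T\cap\{|x|\le R,\ \Delta\le|y|\le W/2\}$, translated so that its center is at $(-\Lambda+R,0)$.

The number of leaders is independent of $\Lambda$ and $f$. All three groups leave an aisle along the $x$-axis. Let $g=-\Lambda-3R-\Delta$. Starting with all followers in the left stack, repeat these steps:

1. Move the left stack rigidly within $\{x\le g\}$ until its center is on the $x$-axis and its last follower is at $(g,0)$. This is possible because that follower is farthest from the center.
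2. Move this follower along the aisle to the center of the ferry.
3. Translate the ferry and its passenger until the center is at $(\Lambda-R,0)$.
4. Position the right stack in the mirrored way, with its next vacant site at $(-g,0)$. Move the passenger along the aisle to this site, and return the ferry.

There are no collisions. The passenger stays at least $\Delta$ from the docks and the ferry. Its distance from each robot of the left stack only increases in step 2, and step 4 is the mirror image in reversed time. The stacks, docks and ferry occupy ranges of $x$ that are at least $\Delta$ apart.

*Robustness.* Lemma 6 covers the followers in the stacks. Let the passenger be at $(x,0)$ in step 2. If $x\le-\Lambda-2R$, take the right half of its communication disc. Otherwise take the part of the disc inside $S_W$. This region has area at least $\lambda(W)$.

Delete from it the band $|y|<\Delta$ and the vertical band of width $\Delta$ next to the dock, on its left in the first case and on its right in the second. What remains consists of at most four convex pieces, each inside a rectangle filled by the dock or the ferry. Two bands of width at most $2\Delta$ remove area at most $8R\Delta$. By Lemma 2(b), the number of leaders adjacent to the passenger is at least

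$$\rho\big(\lambda(W)-8R\Delta\big)-20R/\Delta\ \ge\ \rho\lambda(W)-30R/\Delta.\tag{6}$$

At the center of the ferry, all leaders counted belong to the ferry, so (6) persists in step 3. Step 4 follows by symmetry.

*Start and finish.* Initially the left stack, left dock and ferry are translated far into the left room. The leaders of the right dock and right stack stand ahead of them in single file on the $x$-axis. The file crosses first and rearranges itself in the right room.

This rearrangement is possible because any two configurations in a half-plane can be joined without collisions. Take a piecewise smooth path on which the points stay distinct, and dilate it about a boundary point until it is $\Delta$-separated. Connect its ends to the given configurations by dilations.

The other groups then translate into place. After the last trip, the mirrored and reversed procedure brings everyone into the right room.

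*Using only $3r$ leaders.* Let $W\le R/50$. Since $\lambda(W)\le2RW$ and $r\ge1$, we have $r\le2\rho RW$ and $\Delta\le W$. So $k=\lceil\sqrt r\rceil$ satisfies $k\Delta<R/4$.

Remove the docks. Replace the left stack by a square grid of spacing $\Delta$, placed far from the corridor and filled from left to right in columns of $k$ points. Its first $r$ points are leaders. Each follower is within $\sqrt2k\Delta<R/2$ of its $r$ predecessors. The right stack is the mirror image. In the ferry, keep only $r$ leaders within range of the center, which exist by (6).

The last follower can move $R/2$ to the right while keeping its $r$ predecessors in range. Turn the ferry so that its aisle is vertical, and slide it along the aisle until the follower is at its center. The ferry stays at least $R/2-W/2>\Delta$ from the stack. It then carries the follower away from the stack, turns, crosses the corridor, and unloads by the reverse procedure. The start and finish are as before. ∎

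**Corollary 1.** *As $\Delta\to0$ with $W$ and $R$ fixed, $r_{\rm free}(W)/r_{\rm fix}(W)\to\gamma:=\lambda(W)/\kappa(W)$. We have $1<\gamma<9/4$. Moreover, $\gamma\to2$ as $W/R\to0$, and $\gamma\to1$ as $W/R\to\infty$.*

*Proof.* Convergence follows from Theorems 1 and 3, and the two limits of $\gamma$ follow from (1) and (2). We have $\kappa<\pi R^2/2$, and $\beta\ge2\kappa$ because $c_R$ is nonincreasing on $[0,\infty)$. Hence $\gamma>1$.

The inequality $c_R(u)\ge R-u^2/R$ gives $\kappa(W)\ge RW-W^3/(6R)$. Since $\lambda(W)\le2RW$, for $W\le\pi R/4$ we get $\gamma\le2/(1-\pi^2/96)<9/4$. For larger $W$, the same bound follows from $\lambda\le\pi R^2/2$ and $\kappa(W)\ge\kappa(\pi R/4)$. ∎

**Remark 2.** If $40\Delta\le W\le R/50$, these estimates give $\rho(\lambda-\kappa)\ge\rho\kappa>38R/\Delta$. The level in Theorem 3 then exceeds $r_{\rm str}(W)$. So the threshold of $3r$ leaders in Theorem 1 is exact.

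### B. The Largest Possible Gain

The bound in Corollary 1 depends on the corridor having solid surroundings. Consider instead a single-file pipe that pierces a thin wall and protrudes on both sides:

$$\Omega^*=\{|x|\ge3R\}\ \cup\ \{|x|\ge\Delta,\ |y|\ge\Delta\}\ \cup\ \{y=0\},\qquad\Lambda=3R.$$

**Theorem 4.** *Every planar environment $\Omega$ containing the $x$-axis satisfies*

$$r_{\rm fix}(\Omega)\ge\lceil R/\Delta\rceil-1,\qquad r_{\rm free}(\Omega)\le\frac{\pi R^2}{\sqrt3\Delta^2}+\frac{8R}\Delta.$$

*The environment $\Omega^*$ satisfies*

$$r_{\rm fix}(\Omega^*)=\lceil R/\Delta\rceil-1,\qquad r_{\rm free}(\Omega^*)\ge\frac{\pi R^2}{\sqrt3\Delta^2}-\frac{30R}\Delta.$$

*Hence the largest ratio $r_{\rm free}/r_{\rm fix}$ over these environments is $(\pi/\sqrt3)R/\Delta+O(1)$.*

*Proof.* Put $k=\lceil R/\Delta\rceil-1$. A single file of spacing $\Delta$ whose first $k$ robots are leaders is strongly $k$-robust, and it can translate along the axis. The upper bound on $r_{\rm free}$ follows from (3) and Lemma 3.

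Consider a fixed $r$-transit of $\Omega^*$ with graph $\mathcal H$, and any robot $i$. During some time interval, $x_i$ goes from $-2R$ to $2R$ without leaving $[-2R,2R]$. Each $\mathcal H$-neighbor of $i$ then stays in $\{|x|<3R\}$ while its abscissa changes sign.

The set $\Omega^*\cap\{|x|<3R\}$ has five components, and only the pipe contains abscissas of both signs. So $i$ and all its $\mathcal H$-neighbors lie on the axis during this interval. Therefore $i$ has degree at most $2k$ in $\mathcal H$. By (3), $rf\le k(f+l)$, and letting $f\to\infty$ gives $r\le k$.

For the last bound, use the stacks and docks of Theorem 3 in the positions obtained by setting $\Lambda=0$, and omit the ferry. The docks lie beside the pipe, and they can slide horizontally between their rooms and these positions. Each follower walks along the axis from $(-3R-\Delta,0)$ to $(3R+\Delta,0)$.

For $|x|\ge2R$, take the half of the follower's disc that faces the origin. Otherwise take the whole disc. Deleting the aisle and one vertical band of width at most $2\Delta$ leaves at most four convex pieces filled by the docks. The count (6) therefore holds with $\pi R^2/2$ in place of $\lambda(W)$. The start and finish are as in Theorem 3. ∎

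## VI. Numerical Values

Evaluating (1) gives

$$\kappa(W)=\begin{cases}Wc_R(W)+R^2\arcsin\dfrac WR-\dfrac{2\big(R^3-c_R(W)^3\big)}{3W},&W\le R,\\[2mm]\dfrac{\pi R^2}2-\dfrac{2R^3}{3W},&W\ge R.\end{cases}$$

Table I lists the leading terms of the capacities in units of $\rho R^2$. For comparison, the flat-front column gives $\rho\int_0^Wc_R(u)\,du$. This is the leading term for the earlier neighbors of a wall robot when a full corridor is ordered by abscissa. In wide corridors the balanced front nearly doubles it.

**Table I.** Leading terms of the corridor capacities.

| $W/R$ | Flat front | Fixed or connected | Splitting allowed | Gain $\gamma$ |
|---|---|---|---|---|
| 0.2 | 0.199 | 0.199 | 0.399 | 2.00 |
| 0.5 | 0.478 | 0.489 | 0.989 | 2.02 |
| 0.8 | 0.704 | 0.754 | 1.556 | 2.06 |
| 1 | 0.785 | 0.904 | 1.571 | 1.74 |
| 2 | 0.785 | 1.237 | 1.571 | 1.27 |
| 5 | 0.785 | 1.437 | 1.571 | 1.09 |

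The leading terms dominate the errors when $\Delta\ll\min\{W,R\}$. The identity $r_{\rm fix}(W)=r_{\rm con}(W)$ and the need for $3r$ leaders hold for all parameters, including the ratio $R/\Delta=10$ used in the simulations of [1].

## VII. Conclusion

For large teams with boundedly many leaders and a designed initial formation, we determined the strong robustness that a long straight corridor allows. Connected reconfiguration adds nothing to the best rigid formation. Splitting the network gains asymptotically less than $9/4$ in planar corridors, while a pipe through a thin wall yields a gain of order $R/\Delta$.

These results concern the attainable level of robustness. They do not address travel time or small teams, where [1] reports benefits from reconfiguration. The capacity of curved corridors and the capacity from a prescribed initial formation are left for future work.
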